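\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Aeps}{\mathfrak{A}_\varepsilon}
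\newcommand{\work}{\mathfrak{W}}
\newcommand{\Nit}{N_{\mathrm{it}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ddiv}{\operatorname{div}}

\begin{document}

\title[The cost of training in numerical homogenization]{The cost of training neural network surrogates in numerical homogenization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural networks of polynomial size can represent the local coarse-scale matrices of numerical homogenization for arbitrarily rough diffusion coefficients. Whether training can find such networks has been left open. This paper determines the worst-case cost of training fully connected networks for the Localized Orthogonal Decomposition in dimension $d\ge2$. Let the coefficient take values in $[\alpha,\beta]$ on $m$ pixels. As $m\to\infty$, the work that noisy gradient methods need to reach the root-mean-square error $\eta$ for every distribution of coefficients is $m^{k+\mathcal O(1)}$, where $k=\log\eta/\log q$ and $q=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$. The exponent is the classical iteration bound of the conjugate gradient method. In particular, no training guarantee is polynomial in $m$ and $1/\eta$. The lower bound holds with exact labels and for every depth, width, and activation function. It rests on laminates whose effective conductivity is a function of the parity of $k$ bits. An initialization that uses the distances between pixels reduces the work to $m$, up to logarithmic factors. For noise-free training from rounded labels, we prove a reduction from the sparse parity problem.
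\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Numerical homogenization replaces an elliptic operator with a rough coefficient by a sparse matrix on a coarse mesh. Methods such as the Localized Orthogonal Decomposition (LOD)~\cite{MalP14} achieve this without periodicity or scale separation; see the survey~\cite{AltHP21}. The price is a fine-scale problem for each coarse element, which has to be solved again whenever the coefficient changes.

Kr\"opfl, Maier, and Peterseim~\cite{KroMP22a} proposed to learn the outcome of these local problems. A fully connected network receives the $m$ pixel values of the coefficient on a patch and is trained by a gradient method to return the local LOD matrix. The approach has been extended to random fields~\cite{KroPU25}, and related ones are studied in~\cite{BhaKRST24,ElaKM24}. In~\cite{KroMP22b}, Kr\"opfl, Maier, and Peterseim proved, building on~\cite{KutPRS22}, that a suitable network exists. Its size is polynomial in the fine-scale resolution and polylogarithmic in the inverse tolerance. They left open whether and how training can find such a network, and they asked for rigorous guidelines on the choice of the architecture.

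The known obstructions to training do not settle this question. The barriers in~\cite{ColAH22} concern specific inverse problems. The sampling bounds in~\cite{GroV24} concern the worst target in a large class of functions, whereas here the target is one fixed analytic map. Closest to our work are lower bounds that exploit a symmetry of the training method~\cite{Ng04,LiZA21,MalS21,AbbB22}. A randomly initialized fully connected network treats all orderings of its inputs alike. If it can learn a task, it can therefore also learn the task with scrambled inputs. For parity functions this is expensive in the statistical query model~\cite{Kea98}, and Abbe and Boix-Adser\`a~\cite{AbbB22} gave a general form of the argument for noisy gradient descent and invariant input distributions. To our knowledge, no superpolynomial lower bound on training was known for the coefficient-to-surrogate map of an elliptic equation.

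In this work, we determine the worst-case cost of training in the noisy gradient model, which is described in Section~\ref{sec:setting}. For coefficients with values in $[\alpha,\beta]$, set
\begin{equation}\label{eq:q}
q:=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.
\end{equation}
Our main result in Section~\ref{sec:cost} states that the work needed to train a fully connected network to accuracy $\eta$ is
\[
m^{\log\eta/\log q+\cO(1)}\qquad\text{as }m\to\infty.
\]
Reducing the error by the factor $q$ costs one more iteration of a preconditioned conjugate gradient solver, but it multiplies the cost of training by $m$. Additional depth or width does not help. The obstruction is the symmetry alone: if the first layer is initialized using the distances between pixels, almost linear work suffices for every fixed accuracy.

The lower bound requires two constructions, which are given in Section~\ref{sec:laminates}. The first is a two-phase laminate, controlled by $k$ bits, whose effective tensor depends only on their parity. The effect of the parity is of order $q^k$, which is the largest possible order. The second construction deals with the labels. An exact LOD matrix also depends slightly on each single pixel, in a way that varies with the position of the pixel, and this could reveal the geometry to the network. We cancel all such correlations up to order $k$ by adding further laminates to the training distribution. Finally, we treat training without gradient noise under a complexity assumption (Section~\ref{sec:exact}) and discuss the scope of the results.

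\subsection*{Notation}
The constants $c_d,C_d>0$ depend only on the dimension $d$. Generic constants $c,C>0$, and those hidden in $\lesssim$ and $\approx$, may also depend on $\alpha$, $\beta$, the oversampling parameter $\ell$, and the order $k$. They do not depend on the pixel size $\eps$ or on the training method. The same applies to the threshold in the phrase ``for small $\eps$''. We write $|\cdot|$ for Euclidean and Frobenius norms and $(\cdot,\cdot)$ for the $L^2$ inner product on a patch.

\section{Learning of Coarse-Scale Surrogates}\label{sec:setting}

In this section, we recall the local matrices to be learned, collect their basic properties, and specify the training methods.

\subsection{Setting}
Let $d\ge2$ and $0<\alpha<\beta$. We consider the operator $-\ddiv(A\nabla\,\cdot\,)$ with $\alpha\le A\le\beta$, a Cartesian coarse mesh of size $H$, and an interior patch $\omega$ consisting of an element $K$ and $\ell\ge1$ surrounding layers. We rescale to $H=1$, which multiplies stiffness matrices by $H^{2-d}$. Thus
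\[
K=(-\tfrac12,\tfrac12)^d,\qquad \omega=(-\ell-\tfrac12,\ell+\tfrac12)^d.
\]
For $1/\eps\in\N$, the patch is divided into $m=((2\ell+1)/\eps)^d$ cubes $T$ of side $\eps$, called \emph{pixels}. The set $\Aeps$ of scalar pixelwise constant coefficients is identified with $[\alpha,\beta]^m$, and $A_T$ is the value on $T$.

Symmetric matrix-valued coefficients with spectrum in $[\alpha,\beta]$ appear as homogenized limits. We use the following facts on their H-convergence in the sense of Murat and Tartar; see~\cite[Ch.~1]{All02}.
\begin{itemize}
\item[(H1)] H-convergence is compact, metrizable, local, and compatible with translations and dilations.
\item[(H2)] Let $A_\nu$ H-converge to $A$. If $u_\nu\rightharpoonup u$ in $H^1$ and $\ddiv(A_\nu\nabla u_\nu)$ converges in $H^{-1}$, then $A_\nu\nabla u_\nu\rightharpoonup A\nabla u$ in $L^2$.
\item[(H3)] Increasingly fine periodic layers of constant diagonal matrices with normal $e_r$ H-converge to their \emph{laminate}. This diagonal matrix has the weighted harmonic mean in its $r$-th entry and the weighted arithmetic means in the others.
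\end{itemize}

\subsection{Local matrices of the Localized Orthogonal Decomposition}
Let $\Lambda_1,\dots,\Lambda_N$ be the $Q^1$ nodal functions of the coarse nodes $z_1,\dots,z_N\in\overline\omega$, where the first $2^d$ nodes belong to $K$. The nodal values of the quasi-interpolation used in~\cite{KroMP22b} are integrals against piecewise polynomials $\zeta_i\in L^\infty(\omega)$. The local fine-scale space is
\[
\W:=\{w\in H^1_0(\omega)\mid (w,\zeta_i)=0,\ i=1,\dots,N\}.
\]
Put $F_j:=1_K\nabla\Lambda_j$. The element corrector $w_j\in\W$ solves $(A\nabla w_j,\nabla w)=(AF_j,\nabla w)$ for all $w\in\W$, and the local Petrov--Galerkin (PG-LOD) matrix is
\[
\bS(A)[i,j]:=\big(A(F_j-\nabla w_j),\nabla\Lambda_i\big),\qquad i\le N,\quad j\le2^d.
\]
We take the correctors to be exact; see Remark~\ref{rem:variants} for their discretization.

Let $\Gamma$ be the orthogonal projection of $L^2(\omega)^d$ onto $\nabla\W$. Set $\cR_A:=(\Gamma A\Gamma)^{-1}\Gamma$, with the inverse taken on $\nabla\W$. Then
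\begin{equation}\label{eq:S}
\bS(A)[i,j]=\big((A-A\cR_AA)F_j,\nabla\Lambda_i\big).
\end{equation}
For any bounded operator $\mathcal B$, finite overlap shows that the matrix with entries $(\mathcal BF_j,\nabla\Lambda_i)$ has norm at most $C_d\|\mathcal B\|$. Since $0\le A-A\cR_AA\le\beta$, we have $|\bS(A)|\le C_d\beta$. By~\eqref{eq:S}, $\bS$ is also analytic along line segments of coefficients.

For pixels $T,T'$, let $\kappa(T,T'):=(1+\operatorname{dist}(T,T')/\eps)^{-d}$.

\begin{lemma}[Polynomial approximation]\label{lem:poly}
For every $k\ge2$, there is a polynomial
\[
\mathbf p_k(A)=\sum_{j=1}^k\ \sum_{\bT=(T_1,\dots,T_j)}\mathbf c_\bT\,A_{T_1}\cdots A_{T_j},\qquad
|\mathbf c_\bT|\lesssim\frac1m\prod_{i=1}^{j-1}\kappa(T_i,T_{i+1}),
\]
such that $|\bS(A)-\mathbf p_k(A)|\le 2C_d\beta q^{k-1}$ for all $A\in\Aeps$.
\end{lemma}
\begin{proof}
The inverse in~\eqref{eq:S} is replaced by its Chebyshev approximation. The details are given in Section~\ref{app:poly} of the Appendix.
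\end{proof}

\begin{lemma}[Dependence on the coefficient]\label{lem:dep}\leavevmode
\begin{itemize}
\item[(i)] There is $\gamma>0$ with the following property. If the sets $U_b\subset\omega$ are disjoint and $A^{(b)}\in\Aeps$ differs from $A\in\Aeps$ only on $U_b$, then
\[
\sum\nolimits_b|\bS(A)-\bS(A^{(b)})|^2\lesssim\max\nolimits_b|U_b|^{2\gamma}.
\]
\item[(ii)] The map $\bS$ is continuous with respect to H-convergence.
\item[(iii)] Constant matrices $A,A'$ satisfy $|\bS(A)-\bS(A')|\ge4c_d\,\ell^{-1-d/2}|A_{11}-A'_{11}|$.
\end{itemize}
\end{lemma}
\begin{proof}
See Section~\ref{app:dep} of the Appendix.
\end{proof}

With the constant $c_d$ from (iii), we define the tolerances
\begin{equation}\label{eq:eta}
\eta_k:=c_d\,\ell^{-1-d/2}\sqrt{\alpha\beta}\;q^{k+2}.
\end{equation}

\subsection{Training by gradient methods}
We consider networks of the form
\[
\Psi(A,\theta)=\Phi(\mathbf WA,\theta')\in\R^{N\times2^d},\qquad\theta=(\mathbf W,\theta')\in\R^P.
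\]
Here $\mathbf W$ is the weight matrix of a fully connected first layer, and $\Phi$ is the rest of the network, which is arbitrary. Derivatives are formed by the chain rule from a fixed locally bounded Borel version of the derivatives of $\Phi$, as in backpropagation. For a probability distribution $\mu$ on $\Aeps$, the error and the loss are
\[
\err_\mu(\theta):=\big(\E_\mu|\Psi(A,\theta)-\bS(A)|^2\big)^{1/2},\qquad\cJ(\theta):=\tfrac12\err_\mu(\theta)^2.
\]
Up to a constant, the contribution of a single sample to $\partial_i\cJ=\E_\mu\langle\Psi-\bS,\partial_i\Psi\rangle$ is bounded by
\[
R_i(\theta):=\sup_{A\in\Aeps}\big(\beta+|\Psi(A,\theta)|\big)\,|\partial_i\Psi(A,\theta)|.
\]
As in~\cite{AbbS20,AbbB22}, the finite precision of gradients is modeled by Gaussian noise. Scaling the noise with $R_i$ makes gradient clipping unnecessary.

\begin{definition}[Gradient method]\label{def:method}
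A \emph{gradient method} with precision $\sigma\in(0,1]$ and $\Nit\ge1$ steps draws $\theta_0$ at random and computes, for $0\le t<\Nit$,
\[
g_{t,i}=\partial_i\cJ(\theta_t)+\sigma R_i(\theta_t)\,\xi_{t,i},\qquad\theta_{t+1}=\mathcal U_t(\theta_0,g_0,\dots,g_t).
\]
The $\xi_{t,i}$ are independent standard normal variables, and the update rules $\mathcal U_t$ are arbitrary Borel maps. The \emph{work} of the method is $\work:=P\,\Nit\,\sigma^{-2}$.
\end{definition}

A mini-batch of size $\sigma^{-2}$ estimates $\partial_i\cJ$ with an error of order at most $\sigma R_i$. The work thus corresponds to the product of network size, number of steps, and batch size.

A permutation $\pi$ of the pixels acts on $\R^P$ by permuting the columns of $\mathbf W$, so that
\begin{equation}\label{eq:equi}
\Psi(\pi A,\pi\theta)=\Psi(A,\theta).
\end{equation}

\begin{definition}[Symmetric method]
A gradient method is \emph{symmetric} if, for every $\pi$, the vectors $\pi\theta_0$ and $\theta_0$ have the same law and $\mathcal U_t(\pi\theta_0,\pi g_0,\dots,\pi g_t)=\pi\,\mathcal U_t(\theta_0,g_0,\dots,g_t)$.
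\end{definition}

This includes gradient descent, momentum methods, and Adam, with any step sizes and weight decay, started from any of the usual initializations with independent and identically distributed weights in each layer.

\section{Laminates That Compute Parities}\label{sec:laminates}

In this section, we construct a distribution of coefficients whose LOD matrices vary substantially, but in a way that is hard to detect without knowing where the pixels are.

\subsection{Laminate calculus}

\begin{definition}[Pattern]
A \emph{pattern} on $n$ bits is a uniform Cartesian mesh of the unit cube whose cells are marked with symbols from $\{\pm x_1,\dots,\pm x_n\}$. For $x\in\{\pm1\}^n$, it defines the coefficient that equals $\beta$ where the mark evaluates to $1$ and $\alpha$ elsewhere. The pattern is \emph{balanced} if, for each $i$, equally many cells carry $x_i$ and $-x_i$. A sequence of patterns \emph{realizes} a map $\cA$ from $\{\pm1\}^n$ to the diagonal matrices if, for each $x$, its coefficients H-converge to $\cA(x)$.
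\end{definition}

Patterns can be laminated. Given $s$ patterns, a direction $e_r$, and $L\in\N$, divide the unit cube into $(sL)^d$ equal cubes. Fill the cube with index $(i_1,\dots,i_d)$ with a scaled copy of pattern number $i_r\bmod s$. On a common refinement this is again a pattern, and the volume of each mark is the mean of its volumes in the given patterns. Now let the given patterns run through realizing sequences and let $L\to\infty$ slowly enough. By (H1) and (H3), the new patterns realize the laminate of the $s$ maps with equal weights.

We parameterize conductivities by
\[
a(z):=\sqrt{\alpha\beta}\;\frac{1+z}{1-z},\qquad\text{so that}\quad a(q)=\beta,\quad a(-q)=\alpha,\quad a(z)a(-z)=\alpha\beta.
\]

\begin{lemma}[Parity laminates]\label{lem:parity}
For $n\ge2$ and $2\le r\le d$, balanced patterns realize the map $\cA_{n,r}$ with
\[
\cA_{n,r}(x)_{11}=a(q^nx_1\cdots x_n),\qquad\cA_{n,r}(x)_{rr}=a\big((-1)^{n-1}q^nx_1\cdots x_n\big),
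\]
and all other diagonal entries equal to $(\alpha+\beta)/2$.
\end{lemma}
\begin{proof}
Write $\mathrm{am}$ and $\mathrm{hm}$ for the arithmetic and harmonic means. For $u=a(z)$, $v=a(z')$, $\bar u=a(-z)$, and $\bar v=a(-z')$, a direct calculation gives
\begin{equation}\label{eq:mult}
\begin{aligned}
\mathrm{am}\big(\mathrm{hm}(u,v),\mathrm{hm}(\bar u,\bar v)\big)&=\frac{uv+\alpha\beta}{u+v}=a(zz'),\\
\mathrm{hm}\big(\mathrm{am}(u,v),\mathrm{am}(\bar u,\bar v)\big)&=\frac{\alpha\beta}{a(zz')}=a(-zz').
\end{aligned}
\end{equation}
Start from the scalar $\cA_{1,r}(x_1):=a(qx_1)$, which is realized by a single cell. Given $\cA_{n,r}$, form two laminates with normal $e_1$: one of $\cA_{n,r}(x_1,\dots,x_n)$ and $a(qx_{n+1})$, and one of $\cA_{n,r}(-x_1,x_2,\dots,x_n)$ and $a(-qx_{n+1})$. Then laminate these two with normal $e_r$. By~\eqref{eq:mult}, the result is $\cA_{n+1,r}$. The bits $x_1$ and $x_{n+1}$ enter the two halves with opposite signs and are therefore balanced. The other bits are balanced by induction.
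\end{proof}

The recursion imitates the series-parallel switching circuit for the exclusive or~\cite{Sha38}; for laminates and their relation to rational approximation, see~\cite{Mil02}. Given the parity, any $n-1$ of the bits of a uniformly random string are independent and uniform. The lemma thus yields two random media with the same correlation functions up to order $n-1$ whose conductivities differ, in the limit, by
\begin{equation}\label{eq:gap}
a(q^n)-a(-q^n)\ge4\sqrt{\alpha\beta}\,q^n.
\end{equation}
By Lemmas~\ref{lem:poly} and~\ref{lem:dep}, the rate $q^n$ cannot be improved. Media with equal two-point functions and different conductivities are studied in~\cite{FerF20}.

\subsection{Application to local PG-LOD matrices}
Fix a pattern on $n$ bits with $\nu^d$ cells. We place a grid of $B=\lfloor m^{1/d}/\nu\rfloor^d$ \emph{tiles} of $\nu^d$ pixels in $\omega$ and denote their centers by $y_b$. For $x=(x_b)_{b\le B}\in\{\pm1\}^{n\times B}$, let $A^x\in\Aeps$ be given on tile $b$ by the pattern evaluated at the string $x_b$, and by $\alpha$ on the remaining pixels. A \emph{layout} for $\cA$ is a coefficient on $\omega$ that takes values in the range of $\cA$ and is constant on each box of a finite partition into axis-parallel boxes.

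\begin{lemma}[Tiling]\label{lem:tiling}
Let $\cA$ be realized by balanced patterns, let $\bar A_1,\dots,\bar A_J$ be layouts for $\cA$, and let $\delta>0$. There are a balanced pattern and $\lambda\in(0,1/4)$ such that the following holds for all sufficiently small $\eps$ and all $j$. If $\cA(x_b)=\bar A_j(y_b)$ for all but at most $3\lambda B$ tiles, then $|\bS(A^x)-\bS(\bar A_j)|\le\delta$.
\end{lemma}
\begin{proof}
One glues Dirichlet and Neumann correctors of the tiles; see Section~\ref{app:tiling} of the Appendix.
\end{proof}

Now fix $k\ge2$. Let $\cA_*$ be the laminate, with normal $e_1$ and equal weights, of the $d$ maps
\[
\cA_{k+2,2},\quad\cA_{k+1,2},\quad\cA_{k+1,3},\quad\dots,\quad\cA_{k+1,d}.
\]
Each of them acts on its own set of bits, which we call a \emph{word}. Thus $n=d(k+1)+1$, and $\cA_*(x)$ depends only on the vector $s\in\{\pm1\}^d$ of the parities of the words. We set
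\[
\bY(A):=(1,\bS(A)),\qquad\cY:=\operatorname{span}\{\bY(\bar A)\mid\bar A\text{ is a layout for }\cA_*\}.
\]
The next lemma shows that the parities can move the label in every direction in which it can move at all.

\begin{lemma}[Layouts span all labels]\label{lem:span}
For every $\eps$ and every $A\in\Aeps$, we have $\bY(A)\in\cY$.
\end{lemma}
\begin{proof}
In the coordinates $(1/A_{11},A_{22},\dots,A_{dd})$, lamination with normal $e_1$ forms convex combinations. In these coordinates, $\cA_*=v_0+\sum_{r=1}^ds_rv_r$. By Lemma~\ref{lem:parity}, the non-zero entries of $v_1$ are in positions $1,2$, and those of $v_r$ for $r\ge2$ are in positions $1,r$. The first entries of $v_1$ and $v_2$ have equal signs, and their second entries have opposite signs. Hence $v_1,\dots,v_d$ are linearly independent, and the laminates of the values of $\cA_*$ fill a neighborhood of some $A_0$ in the space of diagonal matrices.

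For small $t>0$, the coefficient $A_t:=(1-t)A_0+tA$ takes values in this neighborhood. Laminating within each pixel shows that $A_t$ is an H-limit of layouts, so $\bY(A_t)\in\cY$ by Lemma~\ref{lem:dep}(ii). Since $\bY(A_t)$ is analytic in $t\in[0,1]$, the same holds for $t=1$.
\end{proof}

\begin{theorem}[Hidden microstructure]\label{thm:hidden}
Let $k\ge2$. For small $\eps$, there are probability distributions $\mu,\mu_0$ on $\{\alpha,\beta\}^m\subset\Aeps$ and a random permutation $\pi$ of the pixels such that
\begin{itemize}
\item[(i)] $\E_\mu|\bS-\E_\mu\bS|^2\ge4\eta_k^2$,
\item[(ii)] every function $f\colon\{\alpha,\beta\}^m\to[-1,1]$ satisfies
\[
\E_\pi\Big|\E_\mu\big[f(\pi A)\,\bY(A)\big]-\E_{\mu_0}[f]\;\E_\mu[\bY]\Big|^2\lesssim m^{-k}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
We choose layouts whose vectors $\bY$ form a basis of $\cY$ and encode each of them in random tiles with noisy parities. The mixture of these distributions is then reweighted by small polynomials, so that $\bY$ becomes orthogonal to all products of between $1$ and $k$ bits. By Lemma~\ref{lem:span}, this amounts to a coercive linear system. Correlations of higher order are estimated by Fourier analysis. The full proof is given in Section~\ref{app:hidden} of the Appendix.
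\end{proof}

\section{Complexity Analysis of the Training Phase}\label{sec:cost}

We can now bound the cost of training from below and from above.

\subsection{Lower bound}

\begin{theorem}[Lower bound on the work]\label{thm:lower}
Let $k\ge2$. For small $\eps$, there is a distribution $\mu$ of two-phase coefficients in $\Aeps$ such that every symmetric gradient method with work $\work$ satisfies
\[
\Prob\big[\err_\mu(\theta_{\Nit})\le\eta_k\big]\lesssim\big(\work/m^k\big)^{1/2}.
\]
\end{theorem}
\begin{proof}
A symmetric method performs equally well on scrambled pixels. By Theorem~\ref{thm:hidden}, it cannot distinguish the scrambled data from data whose labels are independent of the inputs. The details, which follow the scheme of~\cite{AbbS20,AbbB22}, are given in Section~\ref{app:lower} of the Appendix.
\end{proof}

\begin{remark}[Variants]\label{rem:variants}
The proof is unaffected by perturbations of the labels of size $\cO(m^{-k/2})$. It therefore also applies if the correctors are computed on a sufficiently fine mesh. A weighted loss, such as the relative loss in~\cite{KroMP22a}, is a constant multiple of $\cJ$ for a reweighted distribution.
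\end{remark}

\subsection{Upper bound and the exponent of training}

\begin{theorem}[Upper bounds on the work]\label{thm:upper}
Let $k\ge2$. For small $\eps$, there are two gradient methods for ReLU networks with one hidden layer such that, for every distribution $\mu$ on $\Aeps$,
\[
\Prob\big[\err_\mu(\theta_{\Nit})\le3C_d\beta q^{k-1}\big]\ge9/10.
\]
\begin{itemize}
\item[(i)] The first method is symmetric, and $\work\le m^k(\log m)^C$.
\item[(ii)] The second method uses the same update rule, but its random initialization depends on the distances between the pixels. It satisfies $\work\le m(\log m)^C$.
\end{itemize}
\end{theorem}
\begin{proof}
Each neuron initially has non-zero weights for at most $k$ pixels. These pixels are independent in (i) and form a random walk with steps on all length scales in (ii). The output layer is trained by the Frank--Wolfe method. See Section~\ref{app:upper} of the Appendix.
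\end{proof}

Let $\work(\eta,m)$ be the infimum of the work of all symmetric gradient methods that, for every $\mu$, reach the error $\eta$ with probability at least $9/10$.

\begin{corollary}[Exponent of training]\label{cor:exponent}
There is $C_0=C_0(d,\alpha,\beta,\ell)$ such that, for all sufficiently small $\eta$ and all $m\ge m_0(\eta)$,
\[
\bigg|\frac{\log\work(\eta,m)}{\log m}-\frac{\log\eta}{\log q}\bigg|\le C_0.
\]
In particular, $\work(\eta,m)$ is not bounded by any polynomial in $m$ and $1/\eta$, for any contrast $\beta/\alpha>1$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with the largest $k$ such that $\eta_k\ge\eta$, and Theorem~\ref{thm:upper}(i) with the smallest $k$ such that $3C_d\beta q^{k-1}\le\eta$.
\end{proof}

\begin{remark}[Dependence on the coarse scale and the contrast]
The error analysis in~\cite{KroMP22b} takes $\ell$ proportional to $|\log H|$ and a local tolerance that is a positive power of $H$. By~\eqref{eq:eta}, the exponent of $m$ then grows in proportion to $|\log H|$.

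The exponent also grows with the contrast. If $\beta/\alpha\ge4$ and $k=\lfloor\sqrt{\beta/\alpha}\rfloor$, then $q^{k+2}\ge e^{-8}$. An error of a fixed small multiple of $\sqrt{\alpha\beta}$ thus already requires $\work\gtrsim m^{\lfloor\sqrt{\beta/\alpha}\rfloor}$.
\end{remark}

\section{Do Exact Gradients Help? -- Training from Samples}\label{sec:exact}

Theorem~\ref{thm:lower} uses the noise in Definition~\ref{def:method}, which differs from the sampling noise of stochastic gradient descent~\cite{BarS26}. An unconditional result for all architectures cannot be expected without it, since stochastic gradient descent on suitable networks can emulate any efficient learning algorithm~\cite{AbbS20}. In this section, we show that the obstruction persists under a standard complexity assumption if the labels are stored with a fixed precision.

A \emph{training algorithm} receives independent samples $A\sim\mu$ together with the entries of $\bS(A)$, rounded to the nearest multiple of $\tau>0$. It returns a function that predicts $\bS$. Its \emph{time} is the number of arithmetic operations for training and one prediction. It is \emph{symmetric} if the law of the prediction does not change when the same pixel permutation is applied to all training inputs and to the test input. Mini-batch training of a fully connected network with Adam and a standard initialization is an example, for any loss function.

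In the \emph{$k$-sparse parity problem} with noise rate $\lambda$, one receives independent pairs $(u,y)$ with $u$ uniform in $\{\pm1\}^M$. Either $y$ is an independent uniform sign, or $y$ is the product of $k$ fixed unknown entries of $u$, flipped with probability $\lambda$. The task is to decide with probability at least $2/3$ which case holds. For fixed $\lambda\in(0,1/2)$, the known algorithms take time $M^{\Omega(k)}$, see~\cite{Val15}, and this is commonly conjectured to be necessary.

\begin{theorem}[Reduction from sparse parities]\label{thm:reduction}
Let $k\ge2$. For all but countably many $\tau>0$, there is $\lambda\in(0,1/4)$ with the following property. Suppose that a symmetric training algorithm runs in time $\cO(m^p)$ and, for every $\eps$ and $\mu$, reaches the error $\eta_k$ with probability at least $9/10$. Then the $k$-sparse parity problem with noise rate $\lambda$ can be solved in time $\cO(M^{p+3})$.
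\end{theorem}
\begin{proof}
The unknown parity is inserted as one tile of a parity laminate. By symmetry, this is possible without knowing which entries it involves. See Section~\ref{app:reduction} of the Appendix.
\end{proof}

Under the conjecture, every symmetric training algorithm therefore needs time $m^{\Omega(\log\eta/\log q)}$ in the worst case.

\section{Conclusion and Outlook}

We have shown that the existence of small networks for the local LOD matrices does not imply that they can be trained efficiently. For fully connected networks with a symmetric initialization, the worst-case work of noisy gradient methods is the number of pixels raised to the conjugate gradient iteration bound, up to an additive constant in the exponent. This gives a concrete design rule. A guarantee for all coefficient distributions with an exponent independent of the accuracy is possible only if the geometry of the pixels enters the architecture, the initialization, or the optimizer. A random initialization based on distances is already sufficient.

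The results are asymptotic in $m$ for fixed accuracy, and we have not quantified the threshold $m_0(\eta)$. The hard distributions are constructed for the purpose, so there is no conflict with the successful experiments in~\cite{KroMP22a,KroPU25}. The lower bound does not cover convolutional networks or pretraining on other data. The cost of training for specific models, such as lognormal fields, remains open.

\appendix

\section{Proofs in Section~\ref{sec:setting}}

We first record two properties of the projection $\Gamma$:
\begin{equation}\label{eq:Gamma}
\|\Gamma\|_{L^4\to L^4}\lesssim1,\qquad\|1_T\Gamma1_{T'}\|_{L^2\to L^2}\lesssim\kappa(T,T').
\end{equation}
Write $\Gamma=\Gamma_0-\Gamma_1$. Here $\Gamma_0$ projects onto $\nabla H^1_0(\omega)$, and $\Gamma_1$ projects onto the span of the fields $\nabla u_i$, where $u_i\in H^1_0(\omega)$ solves $-\Delta u_i=\zeta_i$.

Odd reflection of the potentials turns $\Gamma_0$ into $\nabla\Delta^{-1}\ddiv$ on a torus. This singular integral operator is bounded on $L^r$ for $1<r<\infty$, and off the diagonal its kernel is bounded by a constant times the distance to the power $-d$; see~\cite[Ch.~VII]{SteW71}. For $y,y'\in\omega$, no mirror image of $y'$ is closer to $y$ than $y'$ itself. The same reflection gives $u_i\in W^{2,r}(\omega)$ for all $r<\infty$, so $\Gamma_1$ has a bounded kernel. Hence $\Gamma$ is bounded on $L^4$, and its kernel is at most $C|y-y'|^{-d}$ off the diagonal. This proves the second bound for pixels that do not touch. For the others, it follows from $\|\Gamma\|\le1$.

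\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
The scaled Chebyshev polynomial $r$ of degree $k-1$ satisfies $r(0)=1$ and $|r|\le2q^{k-1}$ on $[\alpha,\beta]$. Let $p(t):=(1-r(t))/t$, and let $Z$ be the restriction of $\Gamma A\Gamma$ to $\nabla\W$. We define $\mathbf p_k$ by replacing $\cR_A$ with $p(Z)\Gamma$ in~\eqref{eq:S}. Up to its sign, the change of the operator is
\[
(AZ^{-1/2})\,r(Z)\,(AZ^{-1/2})^*.
\]
Since $A^{1/2}Z^{-1/2}\colon\nabla\W\to L^2(\omega)^d$ is an isometry, its norm is at most $2\beta q^{k-1}$. This gives the error bound.

The new operator is a linear combination of $(A\Gamma)^{j-1}A$, $1\le j\le k$, with coefficients that depend only on $\alpha,\beta,k$. We insert $A=\sum_TA_T1_T$. The entries of $\mathbf c_\bT$ are then multiples of
\[
\big(1_{T_1}\Gamma1_{T_2}\cdots\Gamma1_{T_j}F_{i'},\nabla\Lambda_i\big).
\]
The fields $F_{i'}$ and $\nabla\Lambda_i$ have $L^2$ norm $\lesssim m^{-1/2}$ on each pixel. The bound on $\mathbf c_\bT$ follows from~\eqref{eq:Gamma}. \qed

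\subsection{Proof of Lemma~\ref{lem:dep}}\label{app:dep}
Let $\cE_A:=\mathsf{id}-\cR_AA$. For every field $F$, we have $\cE_AF-F\in\nabla\W$ and $A\cE_AF\perp\nabla\W$.

(i) These two properties imply
\begin{align*}
\bS(A)[i,j]-\bS(A')[i,j]&=\big((A-A')\cE_AF_j,\cE_{A'}\nabla\Lambda_i\big),\\
\cE_{A'}-\cE_A&=\cR_{A'}(A-A')\cE_A.
\end{align*}
For $A'=A^{(b)}$, the first expression is therefore bounded by
\begin{equation}\label{eq:local}
C\,\|\cE_AF_j\|_{L^2(U_b)}\,\|\cE_A\nabla\Lambda_i\|_{L^2(U_b)}.
\end{equation}
We now use the argument of Meyers~\cite{Mey63}. With $\bar a=(\alpha+\beta)/2$, we have
\[
\cR_A=\bar a^{-1}\sum_{t\ge0}\big(\Gamma(1-A/\bar a)\big)^t\,\Gamma,\qquad|1-A/\bar a|\le\frac{\beta-\alpha}{\beta+\alpha}<1.
\]
By~\eqref{eq:Gamma} and Riesz--Thorin interpolation, the series converges on $L^r$ for some $r>2$, uniformly in $A$. H\"older's inequality gives $\|\cE_AF_j\|_{L^2(U_b)}\lesssim|U_b|^\gamma$ with $\gamma=1/2-1/r$. Squaring~\eqref{eq:local} and summing over $b$ proves (i).

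(ii) By symmetry, $\bS(A)[i,j]=(F_j,A\nabla v)$, where $v$ is the unique function in $\Lambda_i+\W$ with $\ddiv(A\nabla v)\in\operatorname{span}\{\zeta_1,\dots,\zeta_N\}$. Along an H-convergent sequence, these functions are bounded in $H^1(\omega)$, and the divergences are bounded in a finite-dimensional subspace of $H^{-1}(\omega)$. By (H2) and uniqueness, the fluxes converge weakly to the flux of the limit coefficient.

(iii) The nodal functions reproduce linear functions, and gradients of functions in $H^1_0(\omega)$ have mean zero. For constant $A$, this gives
\[
\sum\nolimits_{i,j}(z_i)_1(z_j)_1\,\bS(A)[i,j]=A_{11};
\]
compare the effective tensor in~\cite{GalP17}. The linear functional on the left has norm at most $(\ell+\frac12)(2\ell+2)^{d/2}\,2^{d/2-1}$, which proves the claim. \qed

\section{Proofs in Section~\ref{sec:laminates}}

\subsection{Proof of Lemma~\ref{lem:tiling}}\label{app:tiling}
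Suppose that the claim fails for the $t$-th pattern of the realizing sequence and $\lambda=1/t$, for every $t>4$. After passing to a subsequence, we obtain one layout $\bar A$ and tiled coefficients $A_t$ with $|\bS(A_t)-\bS(\bar A)|>\delta$, such that the diameter of the tiles and the fraction of exceptional tiles tend to zero. By (H1), we may assume that $A_t$ H-converges. In view of Lemma~\ref{lem:dep}(ii), it suffices to show that the limit is $\bar A$.

Consider a box $\omega'$ on which $\bar A$ is constant, and fix $\xi\in\R^d$. For a string $x$ with $\cA(x)=\bar A|_{\omega'}$, let $a_t$ be the coefficient of the $t$-th pattern on the unit cube. Let $u_t$ be the $a_t$-harmonic function with boundary values $\xi\cdot y$. Let $v_t$ be the solution with mean zero of the Neumann problem
\[
\int a_t\nabla v_t\cdot\nabla w=\int\bar A\xi\cdot\nabla w\qquad\text{for all }w\in H^1.
\]
By (H2), the gradients of both functions converge weakly to $\xi$, and their fluxes converge weakly to $\bar A\xi$. Hence
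\begin{equation}\label{eq:DN}
\int a_t|\nabla u_t-\nabla v_t|^2=\int a_t\nabla u_t\cdot\xi-2\bar A\xi\cdot\xi+\int\bar A\xi\cdot\nabla v_t\longrightarrow0.
\end{equation}
The convergence is uniform in $x$, since there are finitely many strings.

On each non-exceptional tile contained in $\omega'$, define $E_t$ and $J_t$ as the scaled copies of $\nabla u_t$ and $a_t\nabla v_t$ for the string of that tile. On the rest of $\omega'$, whose measure tends to zero, put $E_t=\xi$ and $J_t=\bar A\xi$. By the boundary conditions, $E_t$ is a gradient and $J_t$ is divergence-free in $\omega'$. Both fields are bounded in $L^2$, and their means on the tiles are $\xi$ and $\bar A\xi$. They therefore converge weakly to these vectors. By~\eqref{eq:DN}, $A_tE_t-J_t\to0$ in $L^2(\omega')$. Now (H2) shows that the H-limit maps $\xi$ to $\bar A\xi$ on $\omega'$. \qed

\subsection{Proof of Theorem~\ref{thm:hidden}}\label{app:hidden}
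Densities on $\{\pm1\}^{n\times B}$ refer to the uniform distribution, whose expectation and $L^2$ norm are denoted by $\E_0$ and $\|\cdot\|$. For a set $I$ of bit positions, $\chi_I$ is the product of these bits, and $\widehat F(I):=\E_0[F\chi_I]$. We regard $\bY=\bY(A^x)$ as a function of $x$.

\medskip
\emph{Step 1: Random encodings of layouts.}
Let $\bar A_1$ and $\bar A_2$ be the constant layouts for $\cA_*$ in which all parities are $1$ and $-1$, respectively. Their first entries are at least $a(q^{k+2})$ and at most $a(-q^{k+2})$. By~\eqref{eq:gap} and Lemma~\ref{lem:dep}(iii),
\[
\Delta:=|\bS(\bar A_1)-\bS(\bar A_2)|\ge16\eta_k.
\]
In particular, $\bY(\bar A_1)$ and $\bY(\bar A_2)$ are linearly independent. We extend them to a basis $\bY(\bar A_1),\dots,\bY(\bar A_J)$ of $\cY$ with further layouts. Choose $\delta\le\Delta/4$ so small that any vectors in $\cY$ within distance $2\delta$ of these still form a basis, with uniformly bounded coordinate functionals. Fix the pattern and the number $\lambda$ from Lemma~\ref{lem:tiling}. None of these choices depends on $\eps$, so $B\approx m$.

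For $j=1,\dots,J$, we define a distribution with density $\rho_j$ and expectation $\E_j$. The tiles are independent. With probability $\lambda$, tile $b$ is \emph{free} and $x_b$ is uniform. Otherwise, $x_b$ is uniform among the strings whose words have the parities prescribed by $\bar A_j(y_b)$. The density of a single tile lies in $[\lambda,2^d]$, and
\begin{equation}\label{eq:words}
\E_j\chi_I=0\qquad\text{unless $I$ is a union of words.}
\end{equation}
There are $dB$ words, each with at least $k+1$ bits.

By Lemma~\ref{lem:tiling} and Chernoff's bound,
\begin{equation}\label{eq:conc}
|\bY-\bY(\bar A_j)|\le\delta\qquad\text{with $\rho_j$-probability at least }1-e^{-cB}.
\end{equation}
By Lemma~\ref{lem:span}, $\bY$ takes values in $\cY$. For small $\eps$, the vectors $\E_j\bY$ thus form a basis of $\cY$, and we can write $\bY=\sum_{i=1}^JY_i\,\E_i\bY$ with real functions $Y_i$. They satisfy $\E_jY_i=\delta_{ij}$. The Efron--Stein inequality bounds a variance by half the sum of the mean square changes under resampling of single tiles. With Lemma~\ref{lem:dep}(i), it gives
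\begin{equation}\label{eq:var}
\|Y_i-\delta_{ij}\|_{L^2(\rho_j)}\lesssim B^{-\gamma}.
\end{equation}

\medskip
\emph{Step 2: Norms of polynomials.}
Let $\cP:=\operatorname{span}\{\chi_I\mid1\le|I|\le k\}$. For every fixed $r\in[2,\infty)$, we claim that
\begin{equation}\label{eq:hyper}
\E_j\psi=0,\qquad\|\psi\|_{L^r(\rho_j)}\approx\|\psi\|\qquad\text{for all }\psi\in\cP.
\end{equation}
Group the monomials of $\psi$ according to the set of tiles that they involve. By~\eqref{eq:words}, each resulting component has mean zero in each of its tiles, both under $\rho_j$ and under the uniform distribution. The components are therefore orthogonal under both. Each depends on at most $k$ tiles, so its two $L^2$ norms are comparable. This proves the case $r=2$.

The general case follows from hypercontractivity~\cite[Ch.~10]{ODo14}. On a finite product space whose factors have atoms of mass at least $p_0$, every sum of functions of at most $k$ coordinates has $L^r$ norm at most $((r-1)/p_0)^{k/2}$ times its $L^2$ norm. Here $p_0=\lambda2^{-n}$.

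\medskip
\emph{Step 3: Cancellation of the low-order correlations.}
Fix positive weights $p_j$ with sum one and $p_1,p_2\ge1/3$. We seek $\varphi_1,\dots,\varphi_J\in\cP$ such that $\tilde\rho:=\sum_jp_j(1+\varphi_j)\rho_j$ satisfies
\begin{equation}\label{eq:cancel}
\E_0[\tilde\rho\,\psi\,\bY]=0\qquad\text{for all }\psi\in\cP.
\end{equation}
Since $\E_j\psi=0$, this is equivalent to
\[
\sum_{i,j}p_j\,\E_j[\varphi_j\psi_iY_i]=-\sum_{i,j}p_j\,\E_j[\psi_i(Y_i-\delta_{ij})]\qquad\text{for all }(\psi_1,\dots,\psi_J)\in\cP^J.
\]
By~\eqref{eq:var}, H\"older's inequality, and~\eqref{eq:hyper} with $r=4$, the bilinear form on the left differs from $\sum_jp_j\E_j[\varphi_j\psi_j]$ by a form of norm $\lesssim B^{-\gamma}$. It is thus uniformly coercive on $\cP^J$ for small $\eps$. The functional on the right has norm $\lesssim B^{-\gamma}$. The Lax--Milgram theorem gives a solution with $\|\varphi_j\|\lesssim B^{-\gamma}$.

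We have $\E_0\tilde\rho=1$, but $\tilde\rho$ may be negative. Let $\rho$ be the probability density proportional to $\sum_jp_j\max\{0,1+\varphi_j\}\rho_j$. By~\eqref{eq:hyper}, the negative part of $1+\varphi_j$ has $\rho_j$-mean at most $\E_j|\varphi_j|^r\lesssim B^{-\gamma r}$. Taking $r=k/\gamma$, we obtain
\begin{equation}\label{eq:close}
\E_0|\rho-\tilde\rho|\lesssim B^{-k},\qquad\E_0\Big|\rho-\sum\nolimits_jp_j\rho_j\Big|\lesssim B^{-\gamma}.
\end{equation}
Let $\mu$ and $\mu_0$ be the laws of $A^x$ under $\rho$ and under the uniform distribution.

By~\eqref{eq:conc} and~\eqref{eq:close}, for $j=1$ and for $j=2$, the label lies within $\Delta/4$ of $\bS(\bar A_j)$ with $\mu$-probability at least $1/4$. Two independent labels thus differ by at least $\Delta/2$ with probability at least $1/8$. The variance is therefore at least $\Delta^2/64\ge4\eta_k^2$, which is (i).

\medskip
\emph{Step 4: Averaging over permutations.}
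Permute each of the $n$ rows of $x\in\{\pm1\}^{n\times B}$ uniformly and independently, and multiply all entries by independent uniform signs. Since the pattern is balanced, the $2B$ sets of pixels marked $\pm x_{i,b}$ in a fixed row $i$ all have the same size. Each such transformation of $x$ is therefore induced by a permutation $\pi$ of the pixels. This defines the random permutation in the theorem.

By~\eqref{eq:close}, we may replace $\rho$ with $\tilde\rho$ in (ii). Let $Y$ be an entry of $\bY$, put $F:=Y\tilde\rho$, and regard $f$ as a function of $x$. The corresponding entry of the difference in (ii) is $\sum_{I\ne\emptyset}\widehat F(I)\,\widehat{f\circ\pi}(I)$. As in~\cite{AbbB22}, averaging over the signs removes the mixed terms from its square. Averaging over the row permutations then gives
\[
\sum_{\mathcal C}\bigg(\frac1{|\mathcal C|}\sum_{I\in\mathcal C}\widehat F(I)^2\bigg)\sum_{I\in\mathcal C}\widehat f(I)^2.
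\]
Here $\mathcal C$ runs through the classes of non-empty sets with prescribed numbers $t_1,\dots,t_n$ of elements in the rows. Since $\sum_I\widehat f(I)^2\le1$, it remains to show that
\begin{equation}\label{eq:class}
\frac1{|\mathcal C|}\sum_{I\in\mathcal C}\widehat F(I)^2\lesssim B^{-k}
\end{equation}
for every class. Put $t:=t_1+\dots+t_n$. For $t\le k$, the left-hand side vanishes by~\eqref{eq:cancel}. For $t>k$, we use
\[
\widehat F(I)=\sum\nolimits_jp_j\,\E_j[G_j\chi_I],\qquad G_j:=(1+\varphi_j)Y,\qquad\|G_j\|_{L^2(\rho_j)}\lesssim1.
\]

\medskip
\emph{Step 5: The range $k<t\le\sqrt B$.}
The Gram matrix of $(\chi_I)_{I\in\mathcal C}$ in $L^2(\rho_j)$ has entries of modulus at most one. By~\eqref{eq:words}, the entry for $I,I'$ vanishes unless the symmetric difference $I\triangle I'$ is a union of words. Fix $I$. There are at most $2^t$ choices for the words in this union that meet $I$. The remaining words are contained in $I'$, so there are at most $t/(k+1)$ of them. The row sums, and hence the spectral norm, of the Gram matrix are thus at most $2^t(1+dB)^{t/(k+1)}$. By duality,
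\[
\sum_{I\in\mathcal C}\big(\E_j[G_j\chi_I]\big)^2\lesssim2^t(1+dB)^{t/(k+1)}.
\]
On the other hand, $|\mathcal C|=\prod_i\binom B{t_i}\ge(B/t)^t$. The left-hand side of~\eqref{eq:class} is therefore $\lesssim(CtB^{-k/(k+1)})^t$. Since $k/(k+1)\ge2/3$, this expression decreases in $t\le\sqrt B$ for large $B$. Its value at $t=k+1$ is $\lesssim B^{-k}$.

\medskip
\emph{Step 6: The range $t>\sqrt B$.}
Every $I\in\mathcal C$ meets at least $\sqrt B/n$ tiles. Let $L:=\lfloor\lambda\sqrt B/(4n)\rfloor$. By Chernoff's bound, more than $L$ of these tiles are free, except with probability $e^{-c\sqrt B}$. Conditionally on such a set of free tiles, $\chi_I$ is orthogonal to every monomial of degree at most $L$, because the monomial misses one of these tiles.

Each pixel value is an affine function of one bit. Moreover, $\max|\varphi_j|\le(\dim\cP)^{1/2}\|\varphi_j\|\lesssim B^{k/2}$. By Lemma~\ref{lem:poly} with degree $L-k$, the function $G_j$ is within $CB^{k/2}q^L$ of a polynomial of degree at most $L$, and this polynomial is bounded by $CB^{k/2}$. Consequently,
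\[
|\E_j[G_j\chi_I]|\lesssim B^{k/2}\big(q^L+e^{-c\sqrt B}\big)\lesssim B^{-k}.
\]
This proves~\eqref{eq:class} and hence (ii). \qed

\section{Proofs in Section~\ref{sec:cost}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take $\mu,\mu_0,\pi$ from Theorem~\ref{thm:hidden}, and let $A\sim\mu$ and $A'\sim\mu_0$ be independent. We run the method on the scrambled data $(\pi A,\bS(A))$ for fixed $\pi$, and on the independent data $(A',\bS(A))$. Denote the losses by $\cJ^\pi$ and $\cJ^0$, and the laws of $(\theta_0,g_0,\dots,g_{\Nit-1})$ by $\Prob^\pi$ and $\Prob^0$.

By~\eqref{eq:equi}, we have $\cJ^\pi(\pi\theta)=\cJ(\theta)$, and the gradient and the vector $(R_i)$ are permuted accordingly. By symmetry of the method, the iterates for the scrambled data have the same law as $(\pi\theta_t)$. For every $\pi$, the probability to be estimated therefore equals
\begin{equation}\label{eq:success}
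\Prob^\pi\big[2\cJ^\pi(\theta_{\Nit})\le\eta_k^2\big].
\end{equation}

The gradient of a single sample, $\langle\Psi,\partial_i\Psi\rangle-\langle\partial_i\Psi,\bS\rangle$, is linear in $\bY=(1,\bS)$. Its coefficients are functions of the input that are bounded by $CR_i(\theta)$. Theorem~\ref{thm:hidden}(ii) gives
\[
\E_\pi|\partial_i\cJ^\pi(\theta)-\partial_i\cJ^0(\theta)|^2\lesssim R_i(\theta)^2\,m^{-k}\qquad\text{for every }\theta.
\]
The law $\Prob^0$ does not depend on $\pi$. The chain rule for the Kullback--Leibler divergence thus yields
\[
\E_\pi\operatorname{KL}(\Prob^0\,\|\,\Prob^\pi)=\sum_{t,i}\E^0\,\E_\pi\frac{|\partial_i\cJ^\pi(\theta_t)-\partial_i\cJ^0(\theta_t)|^2}{2\sigma^2R_i(\theta_t)^2}\lesssim\work\,m^{-k}.
\]
Coordinates with $R_i(\theta_t)=0$ vanish in both runs and are omitted. By Pinsker's and Jensen's inequalities, the mean total variation distance between $\Prob^0$ and $\Prob^\pi$ is $\lesssim(\work/m^k)^{1/2}$.

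It remains to show that a fixed $\theta$ is accurate for few $\pi$. Project the output of $\Psi(\cdot,\theta)$ onto the ball of radius $C_d\beta$, which contains all labels. Let $e^\pi$ and $e^0$ be the mean square errors of the projected output on the two data distributions. Then $e^\pi\le2\cJ^\pi(\theta)$. By independence and Theorem~\ref{thm:hidden}(i), $e^0\ge4\eta_k^2$. The term $|\bS|^2$ cancels in $e^\pi-e^0$, so Theorem~\ref{thm:hidden}(ii) gives $\E_\pi|e^\pi-e^0|^2\lesssim m^{-k}$. By Chebyshev's inequality, the probability over $\pi$ that $2\cJ^\pi(\theta)\le\eta_k^2$ is $\lesssim m^{-k}$.

We average~\eqref{eq:success} over $\pi$ and replace $\Prob^\pi$ with $\Prob^0$. This bounds it by $C(\work/m^k)^{1/2}+Cm^{-k}$. Since $\work\ge1$, the assertion follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We combine the sampling argument of Maurey and Barron~\cite{Bar93} with the Frank--Wolfe method~\cite{Jag13}. A sparse random initialization is also used in~\cite{AbbB22}. All limits refer to $m\to\infty$ and are uniform in $\mu$.

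\medskip
\emph{Step 1: Initialization.}
For one neuron, draw $j$ uniformly from $\{1,\dots,k\}$ and then a tuple $\bT=(T_1,\dots,T_j)$. In case (i), the pixels are independent and uniform. In case (ii), $T_1$ is uniform and $T_{i+1}$ has probability proportional to $\kappa(T_i,T_{i+1})$. Let $\operatorname{pr}(\bT)$ be the probability of the tuple. Finally, draw uniform signs $s_1,\dots,s_j$ and a uniform bias $b\in[-\beta',\beta']$, where $\beta'=(k+1)\beta$. The neuron is
\[
\phi(A):=\max\Big\{0,\sum\nolimits_is_iA_{T_i}-b\Big\}\le2\beta'.
\]
In case (i), its law is invariant under permutations of the pixels.

Let $f_j\in C_c^\infty(-\beta',\beta')$ agree with $t^j$ for $|t|\le k\beta$. The identities
\begin{gather*}
A_{T_1}\cdots A_{T_j}=\frac1{j!}\,\E_s\Big[s_1\cdots s_j\Big(\sum\nolimits_is_iA_{T_i}\Big)^j\Big],\\
f_j(t)=\int_{-\beta'}^{\beta'}f_j''(b)\max\{0,t-b\}\,\mathrm db
\end{gather*}
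show that $\mathbf p_k=\E[\mathbf v\phi]$ on $\Aeps$. The matrix $\mathbf v$ depends on $(\bT,s,b)$ and satisfies $|\mathbf v|\lesssim|\mathbf c_\bT|/\operatorname{pr}(\bT)$. We have $\sum_{T'}\kappa(T,T')\lesssim\log m$ and $\sum_{T'}\kappa(T,T')^2\lesssim1$. Lemma~\ref{lem:poly} therefore gives $\E|\mathbf v|\lesssim(\log m)^{k-1}$ and
\[
\E|\mathbf v|^2\lesssim\sum_\bT\frac{|\mathbf c_\bT|^2}{\operatorname{pr}(\bT)}\lesssim V:=\begin{cases}m^{k-1}&\text{in case (i)},\\(\log m)^{2k-2}&\text{in case (ii)}.\end{cases}
\]
We use $n_1=\lceil V\log m\rceil$ independent neurons, so that $P\lesssim mn_1$. Let $\bV^*$ consist of the output weights $\mathbf v/n_1$ of these neurons. The expected squared $L^2(\mu)$ distance between the resulting network and $\mathbf p_k$ is $\lesssim1/\log m$. By Markov's inequality, with probability tending to one, $\bV^*$ has entrywise $\ell^1$ norm at most $R:=(\log m)^k$ and error at most $2C_d\beta q^{k-1}+o(1)$.

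\medskip
\emph{Step 2: Training.}
Keep the hidden layer fixed and start from the output weights $\bV_0=0$. Let $\mathbf U_t$ be a vertex of the $\ell^1$ ball of radius $R$ that minimizes the inner product with the noisy gradient. Set $\bV_{t+1}:=(1-\sigma)\bV_t+\sigma\mathbf U_t$, where
\[
\sigma:=(R^2\log m)^{-1},\qquad\Nit:=\lceil\sigma^{-1}\log m\rceil.
\]
Thus $\sigma$ is both the precision and the step size. The update rule commutes with permutations of the pixels.

On the ball, $R_i\lesssim R$ for the output weights. With probability tending to one, the noise in these coordinates is bounded in all steps by $\Xi:=C\sigma R\sqrt{\log m}$. The loss is convex and quadratic in $\bV$, and the neurons are bounded. Hence
\[
\cJ(\bV_{t+1})-\cJ(\bV^*)\le(1-\sigma)\big(\cJ(\bV_t)-\cJ(\bV^*)\big)+2\sigma R\,\Xi+C\sigma^2R^2.
\]
Iterating this estimate gives
\[
\cJ(\bV_{\Nit})-\cJ(\bV^*)\le m^{-1}\cJ(0)+2R\,\Xi+C\sigma R^2\longrightarrow0,
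\]
which proves the error bound. The work is at most $mV(\log m)^C$, as claimed in both cases. \qed

\section{Proof in Section~\ref{sec:exact}}

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}
Let $\bS^{\pm}$ be the LOD matrices of the two values of $\cA_{k,2}$. By~\eqref{eq:gap} and Lemma~\ref{lem:dep}(iii), $\Delta:=|\bS^+-\bS^-|\ge16\eta_k$. For all but countably many $\tau$, the rounding map is constant on the balls of some radius $\delta\le\Delta/8$ around $\bS^+$ and $\bS^-$. Take the pattern and the number $\lambda$ from Lemma~\ref{lem:tiling} for the two constant layouts. In this proof, constants may also depend on $\tau$ and on the algorithm. Given $M$, choose $\eps$ such that $m\approx B\approx M$ and $B-B'\ge M$, where $B':=\lceil(1-\lambda)B\rceil$.

For $0\le b\le B'$, we define a data distribution $\mathcal D_b$. Draw a uniform sign $y$. Independently for each of the first $b$ tiles, draw a uniform string of parity $y$ with probability $1-\lambda$, and one of parity $-y$ otherwise. The other tiles receive independent uniform strings. The input is $A^x$, and the label is the rounded matrix $\bS^y$. Train the algorithm on $\mathcal D_b$, and guess the sign of a fresh sample by choosing the matrix $\bS^\pm$ that is closer to the prediction. Let $r_b$ be the probability of a correct guess.

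Clearly $r_0=1/2$. For $b=B'$, Lemma~\ref{lem:tiling} gives $|\bS(A^x)-\bS^y|\le\delta$ with probability at least $1-e^{-cB}$. With probability $1-o(1)$, all training labels thus equal the rounded true labels. A wrong guess requires a prediction error of at least $\Delta/2-\delta\ge6\eta_k$. By the assumption on the algorithm and Markov's inequality,
\[
r_{B'}\ge9/10-1/36-o(1)\ge4/5.
\]

Now consider an instance of the sparse parity problem. Fix a coloring of its $M$ coordinates with $k$ colors, and perform the following experiment. Draw $b$ uniformly from $\{1,\dots,B'\}$. Turn each pair $(u,y)$ into an array $x\in\{\pm1\}^{k\times B}$ by generating the first $b-1$ columns from $y$ as above. Place the entries of $u$ with color $i$ at fixed distinct positions in row $i$ of the remaining columns, and fill the other positions with fresh uniform signs. Use the rounded matrix $\bS^y$ as the label, train the algorithm, and guess the sign of a fresh sample.

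If $y$ is independent of $u$, the data follow $\mathcal D_{b-1}$. Suppose instead that $y$ is a noisy parity and that its $k$ coordinates have distinct colors. Then the data follow $\mathcal D_b$ up to fixed permutations of the entries within the rows. These are induced by a permutation of the pixels and, by symmetry, do not affect the probability of a correct guess. The success probabilities in the two cases therefore differ by
\[
\frac1{B'}\sum_{b=1}^{B'}(r_b-r_{b-1})\ge\frac3{10B}.
\]
The first case can be simulated by replacing $y$ with random signs. Hence $\cO(B^2)$ repetitions detect this difference with any fixed confidence.

A random coloring gives the $k$ coordinates distinct colors with probability $k!/k^k$. We therefore try a sufficiently large constant number of colorings and report a parity if any of them shows a difference. Each experiment uses $\cO(m^p)$ samples, and each sample is generated in time $\cO(m)$. The total time is $\cO(M^{p+3})$. \qed

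\end{document}
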